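# A SHORT PROOF OF THE GRAD-DIV ERROR BOUND FOR STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note the finite element error bound of Olshanskii and Reusken for the grad-div stabilized Stokes equations is given a short proof. The setting is theirs: conforming LBB stable spaces, the energy norm for the velocity and the $L^2$ norm for the pressure. We compare the discrete solution with the orthogonal projection of the exact one and complete a square. No eigenvalues, Schur complements or discretely divergence-free subspaces are needed. The bound is recovered with its full parameter dependence and with a smaller constant.

## 1. INTRODUCTION

This note concerns the accuracy of finite element methods for the Stokes equations with grad-div stabilization. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Let $X=H_0^1(\Omega)^d$, and let $M$ consist of the functions in $L^2(\Omega)$ with mean value zero. For $f\in X'$ one seeks $(u,p)\in X\times M$ with

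$$
\begin{aligned}
\nu(\nabla u,\nabla v)+\alpha(u,v)+\xi(\operatorname{div}u,\operatorname{div}v)+(\operatorname{div}v,p)&=f(v)&&\text{for } v\in X,\\
(\operatorname{div}u,q)&=0&&\text{for } q\in M.
\end{aligned}
\tag{1.1}
$$

Here $\nu>0$ and $\alpha,\xi\ge0$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the scalar product and norm of $L^2$.

The main result of Olshanskii and Reusken [10, Theorems 4.2 and 4.3] applies to conforming LBB stable discretizations of (1.1). It states that, in the natural energy norm, the Galerkin error is at most $1+\hat C$ times the best approximation error, where

$$
\hat C=\frac{\sqrt{1+4\Gamma}+1}{\min\{2,\sqrt{1+4\gamma_h}-1\}}.
\tag{1.2}
$$

The numbers $\sqrt\Gamma$ and $\sqrt{\gamma_h}$ are the continuity constant and the discrete inf-sup constant of the velocity-pressure coupling in that norm. The result includes an explicit estimate of $\hat C$, which for fixed $\xi>0$ stays bounded as $\nu\downarrow0$.

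In [10] the discrete problem is rewritten in matrix form, the extreme eigenvalues of the Schur complement are identified, and the spectrum of the preconditioned block matrix is computed (cf. [3], [11]). This gives an inf-sup constant on the product space. It is then combined with a continuity estimate on that space and with Babuška's argument [1]. The most direct proof with the constant (1.2) that we know of is due to Bacuta [2, Theorem 4.1], whose factor equals $\hat C$ for $\gamma_h\le2$. There the spectral analysis is carried out for operators, and the summand $1$ is removed by the theorem of Xu and Zikatanov [12]. That theorem rests on the identity $\|P\|=\|I-P\|$ for nontrivial projections in a Hilbert space.

A second approach goes back to Brezzi [5] and splits the velocity space along the kernel of the constraint. In [9] the sharp stability constant is derived in this way, from the inverse of a $3\times3$ block operator and the spectral radius of a comparison matrix. In [8] separate velocity and pressure bounds for grad-div stabilization are derived, in which approximation by divergence-free functions plays a central role. A third approach proves stability with explicit test functions, built from a velocity field associated with the pressure; see [4], [7].

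We borrow this auxiliary field, which is a standard tool. One identity between quadratic forms then gives the sharp stability estimate. The estimate is known from the work cited above, and our contribution is its proof, which we have not seen elsewhere. We apply it with the Ritz projection of the velocity and the $L^2$ projection of the pressure as comparison functions. This familiar choice makes both the continuity estimate on the product space and the theorem of [12] unnecessary. It also yields a factor no larger than $\hat C$ in place of $1+\hat C$.

The stability estimate is proved in §2. The variational setting is fixed in §3. In §4 we prove the error bound, first for general symmetric elliptic saddle point problems and then for (1.1). None of the proofs relies on a result from the papers just discussed.

## 2. PRELIMINARIES

All spaces are real, and infima and suprema of quotients run over nonzero elements. For $t>0$ put

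$$
m(t):=\min\Big\{1,\tfrac12\big(\sqrt{1+4t}-1\big)\Big\}.
$$

This is the largest number $m$ with

$$
0<m\le1,\qquad m(1+m)\le t.
\tag{2.1}
$$

**Lemma 2.1.** *Let $V$ be a Hilbert space with scalar product $a(\cdot,\cdot)$ and norm $\|\cdot\|_a$, and let $Q$ be a Hilbert space with norm $\|\cdot\|$. Let $b$ be a continuous bilinear form on $V\times Q$ such that, for some $t>0$,*

$$
\sup_{w\in V}\frac{b(w,r)}{\|w\|_a}\ge\sqrt t\,\|r\|\quad\text{for all } r\in Q.
\tag{2.2}
$$

*Suppose that $x\in V$, $y\in Q$ and $F,G\ge0$ satisfy*

$$
|a(x,w)+b(w,y)|\le F\|w\|_a,\qquad |b(x,r)|\le G\|r\|
\tag{2.3}
$$

*for all $w\in V$ and $r\in Q$. Then, with $m=m(t)$,*

$$
m^2\big(\|x\|_a^2+\|y\|^2\big)\le F^2+G^2.
\tag{2.4}
$$

*Proof.* Define $z\in V$ by $a(z,w)=b(w,y)$ for all $w\in V$. From (2.1), (2.2), and from (2.3) with $w=x+z$ and $r=y$, we get

$$
\|z\|_a^2\ge m(1+m)\|y\|^2,\qquad \|x+z\|_a\le F,\qquad |a(x,z)|\le G\|y\|.
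\tag{2.5}
$$

We now complete a square:

$$
m^2\|x\|_a^2+\frac{2m}{1+m}\|z\|_a^2+\frac{1-m}{1+m}\|(1+m)x+z\|_a^2=\|x+z\|_a^2-2m\,a(x,z).
\tag{2.6}
$$

Indeed, both sides expand to $\|x\|_a^2+2(1-m)a(x,z)+\|z\|_a^2$. The third term on the left is nonnegative because $m\le1$. Dropping it and inserting (2.5) gives

$$
m^2\|x\|_a^2+2m^2\|y\|^2\le F^2+2mG\|y\|\le F^2+G^2+m^2\|y\|^2,
$$

which is (2.4). $\square$

*Remark 1.* The square in (2.6) is chosen to vanish in the extremal case. Take $V=Q=\mathbb R$, $a(x,w)=xw$ and $b(w,r)=\sqrt t\,wr$ with $t\le2$, so that $m(1+m)=t$. If $(1+m)x+z=0$, then (2.3) holds with $F=m|x|$ and $G=m|y|$, and (2.4) is an equality.

To make the parameter dependence explicit later on, we record a scalar bound. With $\tau:=\frac12(\sqrt5+1)$,

$$
m(t)\ge\tau^{-1}\min\{1,t\}.
\tag{2.7}
$$

The right-hand side, call it $m_0$, satisfies (2.1), since $m_0\le\tau^{-1}$ and $m_0(1+m_0)\le m_0(1+\tau^{-1})=\tau m_0\le t$.

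## 3. THE CONTINUOUS SADDLE POINT PROBLEM

As in [10], we begin with general bilinear forms. Let $a$ be continuous, symmetric and elliptic on $X\times X$, and let $b$ be continuous on $X\times M$. Then $a$ is a scalar product on $X$. We set

$$
\|v\|_a:=a(v,v)^{1/2},\qquad
\|(v,q)\|:=\big(\|v\|_a^2+\|q\|^2\big)^{1/2},
$$

and

$$
\sqrt\Gamma:=\sup_{v\in X,\;q\in M}\frac{b(v,q)}{\|v\|_a\|q\|},\qquad
\theta:=\tfrac12\big(\sqrt{1+4\Gamma}+1\big).
\tag{3.1}
$$

Observe that $\theta\ge1$ and $\theta^2=\theta+\Gamma$. Throughout, $f\in X'$ is given and $(u,p)\in X\times M$ is a solution of

$$
a(u,v)+b(v,p)=f(v),\qquad b(u,q)=0\qquad\text{for all }(v,q)\in X\times M.
\tag{3.2}
$$

The Stokes problem (1.1), whose unique solvability is classical [6], is the case

$$
a(u,v)=\nu(\nabla u,\nabla v)+\alpha(u,v)+\xi(\operatorname{div}u,\operatorname{div}v),\qquad b(v,q)=(\operatorname{div}v,q).
\tag{3.3}
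$$

Let $c_F$ be the constant in the Friedrichs inequality $\|v\|\le c_F\|\nabla v\|$ on $X$. For smooth $v$ with compact support, two integrations by parts give

$$
\|\operatorname{div}v\|^2=\sum_{i,j}(\partial_jv_i,\partial_iv_j)\le\|\nabla v\|^2,
$$

and this extends to $X$ by density. Hence the energy norm of (3.3) satisfies

$$
(\nu+\xi)\|\operatorname{div}v\|^2\le\|v\|_a^2\le(\nu+\alpha c_F^2+\xi)\|\nabla v\|^2\quad\text{for all }v\in X.
\tag{3.4}
$$

*Remark 2.* The well-posedness estimates of [10, Theorem 3.1] are not needed below, but they follow quickly as well. They concern the form

$$
\phi(x,y;v,q):=a(x,v)+b(v,y)+b(x,q).
$$

Assume that (2.2) holds on $X\times M$ with $t=\gamma>0$. If $F$ and $G$ are the smallest constants in (2.3), the functional $\phi(x,y;\cdot,\cdot)$ has norm $(F^2+G^2)^{1/2}$. By Lemma 2.1 and (2.7), the inf-sup constant of $\phi$ is therefore at least $\tau^{-1}\min\{1,\gamma\}$, compared with $\frac18\min\{1,\gamma\}$ in [10]. For continuity, Young's inequality gives

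$$
|\phi(v,q;v,q)|\le(1+\Gamma/\theta)\|v\|_a^2+\theta\|q\|^2=\theta\|(v,q)\|^2.
$$

Since $\phi$ is symmetric, polarization shows that its norm is at most $\theta$.

## 4. FINITE ELEMENT DISCRETIZATION AND ERROR BOUNDS

Let $X_h\subset X$ and $M_h\subset M$ be nonzero finite-dimensional spaces that satisfy the LBB condition

$$
\inf_{q_h\in M_h}\sup_{v_h\in X_h}\frac{b(v_h,q_h)}{\|\nabla v_h\|\,\|q_h\|}\ge\hat\beta>0.
\tag{4.1}
$$

Since $a$ is continuous, this implies

$$
\sqrt{\gamma_h}:=\inf_{q_h\in M_h}\sup_{v_h\in X_h}\frac{b(v_h,q_h)}{\|v_h\|_a\|q_h\|}>0.
$$

Thus Lemma 2.1 applies with $V=X_h$, $Q=M_h$ and $t=\gamma_h$. The Galerkin approximation $(u_h,p_h)\in X_h\times M_h$ is defined by

$$
a(u_h,w)+b(w,p_h)=f(w),\qquad b(u_h,r)=0\qquad\text{for all }(w,r)\in X_h\times M_h.
\tag{4.2}
$$

This is a square linear system. By the lemma with $F=G=0$, its homogeneous version has only the zero solution, so (4.2) is uniquely solvable.

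We first treat general forms. The next theorem contains [10, Theorem 4.2], where the factor is $1+\hat C$.

**Theorem 4.1.** *Let $a$ be continuous, symmetric and $X$-elliptic, let $b$ be continuous, and assume (4.1). If $(u,p)$ solves (3.2) and $(u_h,p_h)$ solves (4.2), then*

$$
\|(u-u_h,p-p_h)\|\le K\min_{v_h\in X_h,\;q_h\in M_h}\|(u-v_h,p-q_h)\|,
\tag{4.3}
$$

*where*

$$
K:=\Big(1+\frac{\Gamma}{m(\gamma_h)^2}\Big)^{1/2}\le\hat C=\frac{\sqrt{1+4\Gamma}+1}{\min\{2,\sqrt{1+4\gamma_h}-1\}}.
\tag{4.4}
$$

*Proof.* Write $m=m(\gamma_h)$. The minimum in (4.3) is attained when $v_h$ is the $a$-orthogonal projection of $u$ onto $X_h$ and $q_h$ is the $L^2$-orthogonal projection of $p$ onto $M_h$. With this choice put

$$
(e,g):=(u-v_h,\,p-q_h),\qquad (x,y):=(u_h-v_h,\,p_h-q_h).
$$

We subtract (3.2) from (4.2) and use $a(e,w)=0$ for $w\in X_h$. This gives

$$
a(x,w)+b(w,y)=b(w,g),\qquad b(x,r)=b(e,r)\qquad\text{for all }(w,r)\in X_h\times M_h.
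$$

So (2.3) holds with $F=\sqrt\Gamma\,\|g\|$ and $G=\sqrt\Gamma\,\|e\|_a$. The pair $(e,g)$ is orthogonal to $(x,y)\in X_h\times M_h$. By Pythagoras' theorem and Lemma 2.1,

$$
\|(u-u_h,p-p_h)\|^2=\|(e,g)\|^2+\|(x,y)\|^2\le\Big(1+\frac{\Gamma}{m^2}\Big)\|(e,g)\|^2.
$$

This is (4.3). Finally, $\hat C=\theta/m$ and $m^2K^2=m^2+\Gamma\le\theta+\Gamma=\theta^2$, which proves (4.4). $\square$

It remains to insert the Stokes parameters. This step is the same elementary calculation as in [10]. For $\alpha=0$ and $\alpha=1$, the bound below gives the two estimates of [10, Theorem 4.3].

**Theorem 4.2.** *Let $a$ and $b$ be the forms (3.3) with $\nu>0$ and $\alpha,\xi\ge0$, and assume (4.1). Then*

$$
K\le\hat C\le\frac{(\sqrt5+1)^2}{4\hat\beta^2}\,
\frac{\max\{\hat\beta^2,\ \nu+\alpha c_F^2+\xi\}}{\min\{1,\sqrt{\nu+\xi}\}}.
\tag{4.5}
$$

*Proof.* From (3.4), the Cauchy–Schwarz inequality and (4.1) we obtain

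$$
\Gamma\le\frac1{\nu+\xi},\qquad \frac1{\gamma_h}\le\frac{\nu+\alpha c_F^2+\xi}{\hat\beta^2}.
\tag{4.6}
$$

With $s=\max\{1,\sqrt\Gamma\}$ we have $\theta\le\frac12(\sqrt{5s^2}+s)=\tau s$. Together with (2.7) this gives

$$
\hat C=\frac{\theta}{m(\gamma_h)}\le\tau^2\max\{1,\sqrt\Gamma\}\,\max\{1,\gamma_h^{-1}\}.
$$

Substituting (4.6) yields (4.5). $\square$

The convergence rates of [10] now follow. Let $\nu\in(0,1]$ and $\alpha\in\{0,1\}$, and write $\|\cdot\|_k$ for the $H^k$ norm. Assume that $u\in H^2(\Omega)^d$ and $p\in H^1(\Omega)$, and that some $(v_h,q_h)\in X_h\times M_h$ satisfies

$$
\|\nabla(u-v_h)\|\le ch\|u\|_2,\qquad \|u-v_h\|\le ch\|u\|_1,\qquad \|p-q_h\|\le ch\|p\|_1.
$$

These are the usual approximation properties of, for example, the P1isoP2/P0 pair. We insert $(v_h,q_h)$ in (4.3). With constants $C$ that depend only on $c$, $c_F$ and $\hat\beta$, there are two cases.

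- If $\xi=0$, then (4.5) gives $K\le C\nu^{-1/2}$, and so
$$
\nu^{1/2}\|\nabla(u-u_h)\|+\alpha\|u-u_h\|+\|p-p_h\|\le C\nu^{-1/2}h\big(\nu^{1/2}\|u\|_2+\alpha\|u\|_1+\|p\|_1\big).
$$

- If $\xi=1$, then (4.5) gives $K\le C$, and so
$$
\nu^{1/2}\|\nabla(u-u_h)\|+\|\operatorname{div}(u-u_h)\|+\alpha\|u-u_h\|+\|p-p_h\|\le Ch\big(\|u\|_2+\|p\|_1\big).
$$

These are the estimates (4.12)–(4.15) of [10].

## CONCLUDING REMARKS

For conforming LBB stable spaces, the error bound of [10] follows from the identity (2.6) and Pythagoras' theorem. The stabilization enters only through the norm bounds (3.4). For fixed $\xi>0$ they give $\Gamma\le1/\xi$, and this keeps the error constant bounded as $\nu\downarrow0$.

The argument uses that $a$ is the scalar product in which the velocity error is measured. It therefore does not cover nonsymmetric problems such as the Oseen equations.
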